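\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\one}{\mathbf 1}
\newcommand{\RV}{\mathcal{RV}}
\newcommand{\URV}{\mathcal{URV}}
\newcommand{\CRV}{\mathcal{CRV}}
\newcommand{\V}{\mathcal V}
\newcommand{\MES}{\mathrm{MES}}
\newcommand{\MME}{\mathrm{MME}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\eps}{\varepsilon}

\title{Maximal closed classes of heavy-tailed models, survival copulas,\\ and conditional excess risk measures}
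\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hidden regular variation need not survive the operations from which risk models are built. For random vectors in $[1,\infty)^d$, $d\ge1$, we determine the largest class with three properties: it contains a Pareto law; it is closed under sums, minima, maxima, Bernoulli mixtures, continuous increasing regularly varying changes of the margins, and combination and multiplication of independent members; and each of its scalar members is regularly varying or has all moments. A vector belongs to this class exactly when, after multiplication by independent Pareto variables of arbitrarily large index, its joint survival function is regularly varying along power curves, uniformly in the exponents. We also determine the largest such class when a wider family of increasing maps, including products of dependent coordinates, is allowed. The two classes agree in dimension $d$ if and only if $d\le2$. The reason is a sharp estimate. Under a polynomial decay condition, a relative error $o((\log s)^{2-d})$ in the survival function at level $s$ preserves the probabilities of all remote increasing sets, up to an arbitrarily small rescaling, while an error $O((\log s)^{2-d})$ need not. In both classes the Marginal Expected Shortfall is regularly varying, with an explicit index, if the loss has tail index above one and the conditioning variable has a finite tail index. The same holds for the Marginal Mean Excess if their minimum also has a finite tail index.
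\end{abstract}

\noindent\emph{Keywords:} asymptotic tail independence, closure properties, copula models, expected shortfall, hidden regular variation, mean excess, risk aggregation, tail order.

\section{Introduction}

Multivariate models for heavy-tailed risks are usually assembled from simpler ones. One chooses a copula and margins, adds an independent source of risk, mixes several regimes, multiplies by random exposures, and finally passes to a sum, a minimum or a maximum. Extrapolation beyond the data rests on the regular variation of the outcome. Under asymptotic tail independence this is delicate, because each operation can expose a part of the joint tail about which multivariate and \emph{hidden regular variation} \cite{LT,Resnick} say nothing.

The difficulty is evident for conditional excess risk measures. Let $X$ be a loss and $Y$ a variable indicating stress, with $(1-p)$-quantile $\VaR_{1-p}(Y)$. The \emph{Marginal Expected Shortfall} and the \emph{Marginal Mean Excess} are
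\begin{equation}\label{eq:risk}
\begin{aligned}
\MES(p)&=\E\{X\mid Y>\VaR_{1-p}(Y)\},\\
\MME(p)&=\E\{(X-\VaR_{1-p}(Y))_+\mid Y>\VaR_{1-p}(Y)\}.
\end{aligned}
\end{equation}
If $X=Z_1$ and $Y$ is the sum, the minimum or the maximum of $Z_1,\dots,Z_d$, the first measure is written $\MES^+$, $\MES^{\min}$ or $\MES^{\max}$.

Das and Fasen-Hartmann \cite{DF} found the limit behavior of such measures in bivariate additive models, Bernoulli mixtures and copula models; see also \cite{DFrisk,CM,HJ14}. To accommodate unequal margins they extended the tail order of \cite{HJ11} to the \emph{upper tail order pair} $(\kappa,\tau)$, which means that the survival copula $\widehat C(s,s^\tau)$ is regularly varying at $0$ with index $\kappa$. Each construction is treated separately there, under inequalities between tail indices or integrability conditions, and higher dimensions are left for future work. Two questions lie behind those results. Which models keep regular variation under all of these operations? And how much of the answer can be read from the survival copula?

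Earlier work gives sufficient conditions for particular operations. Hidden regular variation of sums is studied in \cite{WC,DR,DFsum}, and that of random linear images in \cite{DFK}. Embrechts and Goldie \cite{EG} treat the product of two independent regularly varying variables. Jan{\ss}en and Drees \cite{JD} obtain exact asymptotics for joint exceedances of power products of independent variables, when an associated linear program has a unique non-degenerate solution. Wadsworth and Tawn \cite{WT} assume regular variation of the joint survival function along each power curve separately, and this is the closest antecedent of our condition. Large deviations and limit sets \cite{deValk,NW}, and weak tail dependence functions \cite{Tankov}, cope with more general events. They describe the logarithm of a probability, however, and so do not yield regular variation.

In this paper we answer both questions for vectors in $[1,\infty)^d$. No density or factor structure is assumed. We define \emph{uniform regular variation} by a uniform version of the tail order condition. The resulting class is closed under all the operations above, with products formed between independent vectors. It is the largest such class that contains a Pareto law and whose scalar members are regularly varying or have all moments. A second class, defined by \emph{complete regular variation}, is the largest one when products of dependent coordinates and the other maps of Definition~\ref{def:adm} are also allowed (Theorems~\ref{thm:closure} and~\ref{thm:max}). The two classes coincide in dimension two and differ in every higher dimension (Theorem~\ref{thm:dim}). Thus the step beyond $d=2$ involves a real loss of information. Under a polynomial decay condition, the loss at level $s$ is a factor $(\log s)^{d-2}$ in the worst case (Theorem~\ref{thm:compare}). Finally, in both classes the measures \eqref{eq:risk} are regularly varying if $X$ has tail index above one and $Y$, respectively $\min(X,Y)$, has a finite tail index (Theorem~\ref{thm:risk}). We obtain the indices, but not the slowly varying factors.

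Section~\ref{sec:prelim} introduces the two classes. Section~\ref{sec:models} proves closure and maximality and then turns to the survival copula. Section~\ref{sec:risk} treats the risk measures, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Operations and inequalities between vectors are componentwise. We write $|x|=\max_i|x_i|$ and $\one=(1,\dots,1)$, and use ``increasing'' in the weak sense. Risk vectors $Z$ take values in $[1,\infty)^d$; a non-negative vector is treated by adding $\one$. We put
\[
\xi=\log Z,\qquad S(x)=\Pr(\xi\ge x),\quad x\in[0,\infty)^d.
\]
Throughout we assume that $\E|Z|^\delta<\infty$ for some $\delta>0$. All our operations preserve this property. By $W_L$ we denote a variable independent of everything else with $\Pr(W_L>s)=s^{-L}$, $s\ge1$.

\subsection{Regular variation and steady convergence}

We write $H\in\RV_\gamma$ if $H$ is regularly varying at infinity with index $\gamma$. From \cite{BGT} we use the uniform convergence theorem, Karamata's theorem and the monotone density theorem. A variable $X$ has \emph{tail index} $\alpha\in(0,\infty)$ if $\Pr(X>\cdot)\in\RV_{-\alpha}$, and tail index $\infty$ if all its moments are finite. The standing moment assumption is automatic when the margins have tail indices.

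\begin{Definition}[Steady convergence]
Uniformly bounded real functions $a_t$, $t\ge1$, on some set converge \emph{steadily} to $a$ if, as $t\to\infty$,
\[
\sup|a_t-a|\to0\qquad\text{and}\qquad \sup_{0\le h\le1}\sup|a_{t+h}-a_t|=o(1/t).
\]
\end{Definition}

An equivalent condition is that $(t+h)a_{t+h}-ta_t\to ha$ uniformly; to recover $a_t\to a$ from it, sum the increments. In particular, let $\log H$ be measurable and locally bounded on $[1,\infty)$. By the uniform convergence theorem, $H\in\RV_\gamma$ if and only if $t^{-1}\log H(e^t)$ converges steadily to $\gamma$. From now on $h$ ranges over $[0,1]$, and all estimates are uniform in $h$.

\begin{Lemma}\label{lem:steady}\mbox{}
\begin{enumerate}[(a)]
\item If for each $\eps>0$ there is a steadily convergent family $b_t$ with $\limsup_t t\sup|a_t-b_t|\le\eps$, then $a_t$ converges steadily, to the same limit.
\item If $H\in\RV_\gamma$ is positive and continuous on $[1,\infty)$, then $t^{-1}\log H(e^{tv})\to\gamma v$ steadily on bounded sets of $v\ge0$.
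\item If $a_t\to a$ and $b_t\to b$ steadily and $p,p'>0$, then $t^{-1}\log(pe^{ta_t}+p'e^{tb_t})\to\max(a,b)$ steadily.
\end{enumerate}
\end{Lemma}

\begin{proof}
Part (a) is immediate. For (b), put $q(x)=\log H(e^x)$. The difference $q(tv+hv)-q(tv)-\gamma hv$ is small when $tv$ is large, by the uniform convergence theorem. When $tv$ is bounded, $hv=O(1/t)$ and the difference is small by continuity. For (c), the function $t^{-1}\log(pe^{ta}+p'e^{tb})$ is $1$-Lipschitz in $(a,b)$. Uniformly in $(a,b)$, it equals $\max(a,b)+O(1/t)$ and has $t$-derivative $O(t^{-2})$.
\end{proof}

\subsection{Survival copulas and uniform regular variation}

\begin{Definition}[Uniform regular variation]
The vector $Z$ has \emph{uniform tail orders} $\kappa$ if $t^{-1}\log S(tv)\to-\kappa(v)$ steadily on $[0,1]^d$. It is \emph{uniformly regularly varying}, written $Z\in\URV$, if $W_LZ$ has uniform tail orders for arbitrarily large values of $L$.
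\end{Definition}

Rescaling $t$ shows that the convergence is then steady on all bounded subsets of $[0,\infty)^d$, and that $\kappa$ is homogeneous: $\kappa(cv)=c\kappa(v)$ for $c>0$. If $Z$ has standard Pareto margins and survival copula $\widehat C$, uniform tail orders mean that
\begin{equation}\label{eq:copula}
\lim_{s\downarrow0}\frac{\widehat C((cs)^{v_1},\dots,(cs)^{v_d})}{\widehat C(s^{v_1},\dots,s^{v_d})}=c^{\kappa(v)}
\quad\text{uniformly in }v\in[0,1]^d,\ c\in[e^{-1},1],
\end{equation}
with $\kappa$ finite. For $d=2$ the upper tail order pairs of \cite{DF} are then $(\kappa(1,\tau),\tau)$. Proposition~\ref{prop:uto} shows that \eqref{eq:copula} implies $Z\in\URV$. The factor $W_L$ tends to $1$ as $L\to\infty$, and it allows for survival functions that jump or vanish.

\begin{Remark}\label{rem:perturb}
Uniform tail orders pass from $S$ to every survival function $Se^{\vartheta}$ for which $\vartheta$ extends to a continuous real function on $[0,\infty]^d$. Indeed, $\vartheta((t+h)v)-\vartheta(tv)\to0$ uniformly in $v$.
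\end{Remark}

\subsection{Complete regular variation and rate functions}

For $K\ge1$ let $\Phi_K$ be the set of increasing $K$-Lipschitz functions $\phi:[0,\infty)^d\to[-K,0]$. Put
\[
\Lambda_t(\phi)=\Lambda_t^Z(\phi)=t^{-1}\log\E e^{t\phi(\xi/t)}.
\]
Convergence of $\Lambda_t$ is the Laplace principle of large deviation theory \cite[Chapter 4]{DZ}. We ask for steady convergence.

\begin{Definition}[Complete regular variation]
The vector $Z$ is \emph{completely regularly varying}, written $Z\in\CRV$, if $\Lambda_t$ converges steadily on $\Phi_K$ for every $K$.
\end{Definition}

The \emph{corner function} $\phi_{L,v}(u)=-L\max_i(v_i-u_i)_+$ belongs to $\Phi_L$ when $v\in[0,1]^d$. It satisfies
\begin{equation}\label{eq:corner}
e^{t\phi_{L,v}(x/t)}=\int_0^\infty 1\{x\ge tv-r\one\}Le^{-Lr}\,dr,
\qquad e^{t\Lambda_t(\phi_{L,v})}=\Pr(W_LZ\ge e^{tv}).
\end{equation}
So uniform regular variation is steady convergence on corner functions, and $\CRV\subset\URV$.

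We shall use two elementary bounds. Given $K$, Markov's inequality yields $\Pr(|\xi|>Rt)\le Ce^{-(K+1)t}$ for all large $R$. For such $R$ and all measurable $\phi,\psi$ with values in $[-K,0]$,
\begin{equation}\label{eq:local}
|\Lambda_t(\phi)-\Lambda_t(\psi)|\le\sup_{[0,R]^d}|\phi-\psi|+Ce^{-t}.
\end{equation}
Also, for $\phi\in\Phi_K$ and $L>K$,
\begin{equation}\label{eq:smooth}
0\le t\{\Lambda_t^{W_LZ}(\phi)-\Lambda_t^Z(\phi)\}\le\log\E W_L^K=\log\frac{L}{L-K}.
\end{equation}
The next lemma is a monotone form of Bryc's inverse Varadhan lemma \cite[Section 4.4]{DZ}.

\begin{Lemma}\label{lem:rate}
If $Z\in\URV$, there is a homogeneous function $I:[0,\infty)^d\to[0,\infty]$ such that, uniformly on each $\Phi_K$,
\begin{equation}\label{eq:rate}
\Lambda_t(\phi)\to\Lambda(\phi):=\sup_u\{\phi(u)-I(u)\}.
\end{equation}
\end{Lemma}

\begin{proof}
Take $R$ as in \eqref{eq:local}, and $L\ge K$ such that $W_LZ$ has uniform tail orders $\kappa_L$. By \eqref{eq:corner}, $\kappa_L$ is Lipschitz and increases with $L$. Let $\mathcal N$ be a finite $\eps$-net of $[0,R]^d$ containing $0$. For $\phi\in\Phi_K$ put $\psi=\max_{v\in\mathcal N}\{\phi(v)+\phi_{L,v}\}$. Then $\phi(0)\le\psi\le\phi$, and $\psi\ge\phi-2L\eps$ on $[0,R]^d$. Moreover, $\Lambda_t(\psi)$ differs from $\max_{v\in\mathcal N}\{\phi(v)+\Lambda_t(\phi_{L,v})\}$ by at most $t^{-1}\log\#\mathcal N$. Hence $\Lambda_t(\phi)\to\max_{[0,R]^d}(\phi-\kappa_L)$ uniformly. Put $I=\sup_L\kappa_L$. Maxima of a decreasing family of continuous functions on a compact set converge to the maximum of the limit. So \eqref{eq:rate} follows by letting $L\to\infty$ and then $R\to\infty$.
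\end{proof}

Any homogeneous $I$ satisfying \eqref{eq:rate} is called a \emph{rate function} of $Z$. It need not be unique, and the formulas below hold for every choice.

\section{Regular variation in additive models and copula models}\label{sec:models}

We first show that the two classes are closed and maximal. Then we examine how far the survival copula controls the smaller one.

\subsection{Closure under aggregation}

\begin{Definition}[Admissible map]\label{def:adm}
A map $f:[1,\infty)^d\to[1,\infty)$ is \emph{admissible} if $F(x)=\log f(e^x)$ is increasing and Lipschitz, and $F_t(u)=F(tu)/t$ converges steadily on bounded sets. The limit is homogeneous and is denoted by $f^\circ$.
\end{Definition}

If $F$ is increasing, Lipschitz and homogeneous, then $f$ is admissible and $f^\circ=F$. This covers minima, maxima, products and positive powers. By Lemma~\ref{lem:steady}(c) the sum is admissible, with $f^\circ=\max$. Consider the following operations on random vectors.
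\begin{enumerate}
\item[(O1)] Delete, repeat or permute coordinates, or append the sum, the minimum or the maximum of two coordinates.
\item[(O2)] Replace $Z_i$ by $U(Z_i)$, where $U:[1,\infty)\to[1,\infty)$ is continuous, increasing and in $\RV_\gamma$ with $\gamma>0$. We put $U^\circ(u)=\gamma u$.
\item[(O3)] From independent vectors $Z$ and $Y$, form $(Z,Y,(Z_iY_j)_{i,j})$.
\item[(O4)] Mix two laws of the same dimension, with positive weights.
\item[(O5)] Append $f(Z)$, where $f$ is admissible.
\end{enumerate}
Operations (O1)--(O4) produce additive models, Bernoulli mixtures and linear images with independent random weights. The main addition in (O5) is the product of dependent coordinates. For a composition $f$ of such maps, $f^\circ$ is the composition of the corresponding limits.

\begin{Theorem}\label{thm:closure}\mbox{}
\begin{enumerate}[(a)]
\item In dimension one, both $\URV$ and $\CRV$ consist exactly of the variables that have a tail index. The index is $I(1)$.
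\item The class $\URV$ is closed under (O1)--(O4), and $\CRV$ is closed under (O1)--(O5).
\item Under these operations, a rate function is given by $I_Z(u)+I_Y(u')$ for an independent pair, by $\min(I_Z,I_Y)$ for a mixture, and by $v\mapsto\inf\{I(u):f^\circ(u)=v\}$ for an image $f(Z)$. In particular, a scalar image has tail index $\inf\{I(u):f^\circ(u)\ge1\}$.
\end{enumerate}
\end{Theorem}

No inequality between the indices of the ingredients is required. The converse says that neither class can be enlarged.

\begin{Theorem}\label{thm:max}
Let $\mathcal D$ be a class of laws on the spaces $[1,\infty)^d$, $d\ge1$. Suppose that it contains the standard Pareto law, that it is closed under (O1)--(O3), and that its one-dimensional members have tail indices. Then $\mathcal D\subset\URV$. If $\mathcal D$ is also closed under (O5), then $\mathcal D\subset\CRV$.
\end{Theorem}

\begin{Remark}\label{rem:nolimit}
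For $Z\in\URV$ and $x>0$, the function $s\mapsto\Pr(Z>sx)$ is regularly varying or decays faster than every power. The ratios of these functions need not converge, and this cannot be avoided in a closed class containing all regularly varying variables. Let $X_1,X_2,X_3$ be independent, with $X_1,X_2$ standard Pareto and $\Pr(X_3>s)=s^{-2}\ell(s)$ for large $s$, where $\ell(s)=2+\sin\log\log s$. For $Z_i=\max(X_i,X_3)$, $i=1,2$, and $x\ge1$,
\[
\Pr(Z_1>sx,Z_2>s)\sim s^{-2}\{x^{-1}+\ell(s)x^{-2}\}.
\]
So $(Z_1,Z_2)$ has no hidden limit measure, although $(X_1,X_2)$ has one.
\end{Remark}

The proof of Theorem~\ref{thm:closure} needs a way to pass from orthants to other sets. Fix a mesh $\eta\in(0,1]$ and an integer $N$. Put $\G=\{0,\dots,N\}^d$ and $[x]=\min(\lfloor x/\eta\rfloor,N\one)$. For an increasing function $g:\G\to[0,1]$, extended by zero outside $\G$, define
\[
\Delta g(k)=\sum_{\omega\in\{0,1\}^d}(-1)^{\omega_1+\dots+\omega_d}g(k-\omega),
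\qquad \V(g)=\sum_{k\in\G}|\Delta g(k)|\,S(\eta k).
\]
Since $g(n)=\sum_{k\le n}\Delta g(k)$ on $\G$, we have
\begin{equation}\label{eq:mobius}
\E g([\xi])=\sum_{k\in\G}\Delta g(k)\,S(\eta k).
\end{equation}
The ratio $\V(g)/\E g([\xi])$ measures the cancellation in this sum. The quantity $\V(g)$ is a weighted Hardy--Krause variation, and we use it in the spirit of the Koksma--Hlawka inequality \cite{Nied}.

\begin{Lemma}\label{lem:key}
Let $Z$ have uniform tail orders. Fix $\eta$, $R$ and $C$, and put $N=\lceil Rt/\eta\rceil$ and $\lambda=1+h/t$. Then
\[
\E\{g([\xi/\lambda])^\lambda\}\sim\{\E g([\xi])\}^\lambda\qquad\text{as }t\to\infty,
\]
uniformly over increasing $g:\G\to[e^{-Ct},1]$ with $\V(g)\le C\,\E g([\xi])$.
\end{Lemma}

\begin{proof}
Write $M=\E g([\xi])$, $\theta=h/t$ and $n=[\xi/\lambda]$. Steady convergence gives
\begin{equation}\label{eq:dilate}
\Pr(n\ge k)=S(\lambda\eta k)=(1+o(1))\,S(\eta k)^{1+\theta}
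\end{equation}
uniformly in $k\in\G$. Both $S(\eta k)^\theta$ and $M^\theta$ are bounded away from zero. Expanding one factor $g(n)$,
\begin{equation}\label{eq:expand}
\E\{g(n)^\lambda\}=\sum_{k\in\G}\Delta g(k)\Pr(n\ge k)\,\E\{g(n)^\theta\mid n\ge k\}.
\end{equation}
The indices with $|\Delta g(k)|S(\eta k)<Me^{-\sqrt t}$ contribute at most $(N+1)^dMe^{-\sqrt t}=o(M)$ in absolute value, both to \eqref{eq:mobius} and to \eqref{eq:expand}.

Let $k$ be any other index. On $\{n\ge k\}$,
\[
g(n)\ge g(k)\ge2^{-d}|\Delta g(k)|\ge2^{-d}e^{-\sqrt t}M/S(\eta k).
\]
On the other hand, $n\le[\xi]$ and Jensen's inequality give $\E\{g(n)^\theta\mid n\ge k\}\le\{M/\Pr(n\ge k)\}^\theta$. As $\theta\le1/t$, the two bounds and \eqref{eq:dilate} show that
\[
\E\{g(n)^\theta\mid n\ge k\}=(1+o(1))\{M/S(\eta k)\}^\theta .
\]
Hence the $k$th term of \eqref{eq:expand} is $(1+o(1))M^\theta\Delta g(k)S(\eta k)$, uniformly in $k$. The sum is therefore $M^{1+\theta}+o(\V(g))+o(M)=(1+o(1))M^\lambda$.
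\end{proof}

An \emph{orthant} is a set $\{x\in[0,\infty)^d:x\ge c\}$. A \emph{basic set} is an orthant, or the intersection of an orthant with a set $\{e^{x_i}+e^{x_j}\ge b\}$ or $\{\max(x_i,x_j)\ge b\}$. We call $\phi$ \emph{$t$-simple} if $x\mapsto e^{t\phi(x/t)}$ is an integral of indicators of basic sets with respect to a positive measure. Corner functions are $t$-simple for every $t$, by \eqref{eq:corner}.

\begin{Proposition}\label{prop:simple}
Suppose that $Z\in\URV$ or that $Z$ has uniform tail orders. Then $\Lambda_{t+h}(\phi)-\Lambda_t(\phi)=o(1/t)$, uniformly over all $t$-simple $\phi\in\Phi_K$.
\end{Proposition}

\begin{proof}
Suppose first that $Z$ has uniform tail orders. Take $R$ as in \eqref{eq:local}, fix $\eta$, and put $g(k)=e^{t\phi(\eta k/t)}$.

The trace of a basic set on $\eta\G$ is a union of at most $8/\eta$ orthants. Only the sum needs an argument. If $(k,l)$ is minimal subject to $e^{\eta k}+e^{\eta l}\ge b$ and $k\ge l$, then $k=0$ or $b/2\le e^{\eta k}<be^\eta$. This leaves at most $4/\eta$ values of $k$, and each determines $l$. By inclusion--exclusion, the indicator of such a trace satisfies the variation bound of Lemma~\ref{lem:key} with constant $2^{8/\eta}$. The bound passes to integrals with respect to positive measures, and so to $g$.

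Put $\widetilde\phi(u)=\phi(\eta[tu]/t)$. Lemma~\ref{lem:key} says that $\Lambda_{t+h}(\widetilde\phi)-\Lambda_t(\widetilde\phi)=o(1/t)$. Since $|\phi-\widetilde\phi|\le K\eta/t$ on $[0,R]^d$, inequality \eqref{eq:local} gives
\[
t|\Lambda_{t+h}(\phi)-\Lambda_t(\phi)|\le2K\eta+o(1).
\]
As $\eta$ is arbitrary, the claim follows. For $Z\in\URV$, apply this to $W_LZ$ and let $L\to\infty$ in \eqref{eq:smooth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
(a) In dimension one every $\phi\in\Phi_K$ is $t$-simple. So the classes agree by Lemma~\ref{lem:rate} and Proposition~\ref{prop:simple}. For a variable $X$ consider the continuous function
\[
H_L(s)=\Pr(W_LX\ge s)=s^{-L}\int_0^{s^L}\Pr(X^L>y)\,dy.
\]
If $X$ has tail index $\alpha<L$, then $H_L\in\RV_{-\alpha}$ by Karamata's theorem. If $X$ has all moments, then $H_L(s)\sim s^{-L}\E X^L$. In both cases $X\in\URV$ by Lemma~\ref{lem:steady}(b).

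Conversely, let $X\in\CRV$ and $\alpha=I(1)$. By \eqref{eq:corner} and \eqref{eq:rate}, $H_L\in\RV_{-\min(L,\alpha)}$ for every $L\ge1$. If $\alpha=\infty$, all moments are finite. Otherwise take $L>\alpha$. The integral above is then regularly varying in $s^L$ with positive index $1-\alpha/L$, and the monotone density theorem gives $\Pr(X>\cdot)\in\RV_{-\alpha}$. The standing moment assumption forces $\alpha>0$.

(b) and (c). \textbf{Step 1: a chain rule.} Let $\psi_t\in\Phi_K$ converge steadily on bounded sets to $\psi$, uniformly in an additional parameter. By \eqref{eq:local} and Lemma~\ref{lem:rate}, $\Lambda_t(\psi_t)\to\Lambda(\psi)$ uniformly. For this, locally uniform convergence of $\psi_t$ suffices. Furthermore,
\[
|\Lambda_{t+h}(\psi_{t+h})-\Lambda_t(\psi_t)|
\le\sup_{[0,R]^d}|\psi_{t+h}-\psi_t|+Ce^{-t}+|\Lambda_{t+h}(\psi_t)-\Lambda_t(\psi_t)|.
\]
Thus $\Lambda_t(\psi_t)$ converges steadily if $Z\in\CRV$. By Proposition~\ref{prop:simple}, it also does so if $Z\in\URV$ and each $\psi_t$ is $t$-simple.

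\textbf{Step 2: maps.} Let $f$ be a vector of admissible maps. For $\phi\in\Phi_K$,
\[
\Lambda_t^{f(Z)}(\phi)=\Lambda_t^Z(\phi\circ F_t).
\]
The functions $\phi\circ F_t$ lie in a fixed $\Phi_{K'}$ and converge steadily on bounded sets to $\phi\circ f^\circ$, uniformly in $\phi$. Step 1 gives the formula for the rate function, and the closure of $\CRV$ under (O1) and (O5). For the maps in (O1) and (O2), the preimage of an orthant is a basic set. So $\phi_{L,v}\circ F_t$ is $t$-simple, and $\URV$ is closed under these maps whenever they are admissible.

A map $U$ in (O2) need not be admissible, but $q(x)=\log U(e^x)$ is uniformly continuous. Its average $q_\eps(x)=\eps^{-1}\int_x^{x+\eps}q(y)\,dy$ is increasing and Lipschitz, and defines an admissible map by Lemma~\ref{lem:steady}(b). Replacing $q$ by $q_\eps$ changes $t\Lambda_t(\phi)$ by at most $K\sup|q-q_\eps|$, which tends to zero with $\eps$. Lemma~\ref{lem:steady}(a) now settles (O2) for both classes.

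\textbf{Step 3: independent vectors.} For $\phi\in\Phi_K$ on the product space, Fubini's theorem gives
\[
\Lambda_t^{(Z,Y)}(\phi)=\Lambda_t^Z(\psi_t),\qquad \psi_t(u)=\Lambda_t^Y(\phi(u,\cdot)),
\]
and $\psi_t\in\Phi_K$. By Lemma~\ref{lem:rate}, $\psi_t(u)\to\sup_{u'}\{\phi(u,u')-I_Y(u')\}$ uniformly. This identifies the rate function. If $Y,Z\in\CRV$, then $\psi_t$ converges steadily, uniformly in $\phi$, and Step 1 gives $(Z,Y)\in\CRV$. The products can then be appended by (O5).

Now let $Y,Z\in\URV$. Put $T(u,u')=(u,u',(u_i+u'_j)_{i,j})$ and take $\phi=\phi_{L,v}\circ T\in\Phi_{2L}$. By \eqref{eq:corner}, $e^{t\phi(x/t,y/t)}$ is an integral of indicators of sets $\{T(x,y)\ge c\}$. Each non-empty section of such a set, with $x$ fixed or with $y$ fixed, is an orthant. Therefore $\phi(u,\cdot)$ is $t$-simple, and $\psi_t$ converges steadily, uniformly in $v\in[0,1]^{d'}$, where $d'$ is the dimension of the range space of $T$. Integrating over $y=\log Y$ shows that $\psi_t$ is $t$-simple as well. Step 1 proves closure under (O3).

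\textbf{Step 4: mixtures.} Closure under (O4) and the formula for the rate function follow from Lemma~\ref{lem:steady}(c).
\end{proof}

For the converse we must extract uniformity from the regular variation of individual variables. We do so by letting the parameter drift slowly. A \emph{slow path} is a continuous, piecewise linear map $\pi$ from $[0,\infty)$ to a normed space which has a limit at infinity and satisfies $t\|\pi'(t)\|\le1$ and $t\|\pi'(t)\|\to0$.

\begin{Lemma}\label{lem:path}
Let $a_t$ be uniformly bounded and equicontinuous functions on a compact convex subset $\mathcal K$ of a normed space. If $a_t(\pi(t))$ converges steadily for every slow path $\pi$ in $\mathcal K$, then $a_t$ converges steadily on $\mathcal K$.
\end{Lemma}

\begin{proof}
Constant paths give pointwise convergence, which is uniform by equicontinuity. If it is not steady, there are $\eps>0$, $t_n\to\infty$, $h_n\in[0,1]$ and $\pi_n\in\mathcal K$ with $t_n|a_{t_n+h_n}(\pi_n)-a_{t_n}(\pi_n)|\ge\eps$. Pass to a subsequence for which $\pi_n$ converges, $\|\pi_{n+1}-\pi_n\|\le1/2$ and $t_{n+1}\ge2t_n+2$. Let $\pi=\pi_1$ on $[0,t_1]$ and $\pi=\pi_n$ on $[t_n,t_n+1]$, and interpolate linearly. On $(t_n+1,t_{n+1})$ we have $t\|\pi'(t)\|\le2\|\pi_{n+1}-\pi_n\|$. So $\pi$ is a slow path along which steady convergence fails.
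\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Let $Z\in\mathcal D$. Its margins have tail indices, so the standing moment assumption holds. By (O2), every $W_L$ belongs to $\mathcal D$.

\textbf{Step 1: uniform regular variation.} Let $v(t)$ be a slow path in $[0,1]^d$. Put $Z_0=1$, $v_0=0$ and $b_i(t)=2t+tv_i(t)$ for $0\le i\le d$. Then $b_i(0)=0$, $b_i'\ge1$, and $b_i'$ has a finite limit. Hence $U_i=\exp\circ\, b_i^{-1}\circ\log$ is allowed in (O2), and
\[
X=\min_{0\le i\le d}U_i(W_LZ_i)\in\mathcal D.
\]
Conditioning on $Z$ gives
\[
\Pr(X\ge e^t)=\Pr\bigl(\log W_L\ge2t+\max_i(tv_i(t)-\xi_i)_+\bigr)=\exp\{-2Lt+t\Lambda_t(\phi_{L,v(t)})\}.
\]
This is at least $e^{-3Lt}$, so the tail index of $X$ is finite and its tail is regularly varying. Consequently $\Lambda_t(\phi_{L,v(t)})$ converges steadily. As $\Lambda_t(\phi_{L,v})$ is $L$-Lipschitz in $v$, Lemma~\ref{lem:path} gives $Z\in\URV$.

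\textbf{Step 2: complete regular variation.} Fix $K$ and take $R$ as in \eqref{eq:local}. By that inequality, it suffices to prove steady convergence on
\[
\mathcal K=\{\phi\in\Phi_K:\phi(u)=\phi(\min(u,R\one))\text{ for all }u\}.
\]
This set is convex and compact in the supremum norm, and $\Lambda_t$ is $1$-Lipschitz on it. Let $t\mapsto\phi_t$ be a slow path in $\mathcal K$. Define $H(t,x)=t\{2-\phi_t(x/t)\}$ and $H(0,x)=0$. Since the functions $\phi_t$ are increasing and non-positive, for $t'>t>0$ we have
\[
H(t',x)-H(t,x)\ge2(t'-t)-t\|\phi_{t'}-\phi_t\|\ge2(t'-t)-t\log(t'/t)\ge t'-t.
\]
So for $y\ge0$ the equation $H(t,x)=y$ has a unique solution $t=F(x,y)$. As $H$ is decreasing and $K$-Lipschitz in $x$, the function $F$ is increasing and Lipschitz.

The value $r=F_s(u,y)$ solves $r\{2-\phi_{sr}(u/r)\}=y$. The left side has slope at least one in $r$, and $r\le y/2$. Thus
\[
|F_{s'}(u,y)-F_s(u,y)|\le\sup_{r\le y/2}r\|\phi_{s'r}-\phi_{sr}\|.
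\]
For bounded $y$ the right side tends to zero as $s,s'\to\infty$. For $s'=s+h$ it is at most $s^{-1}\sup_{r\le y/2}r\,\chi(sr)$, where $\chi(t)=\sup_{t'\ge t}t'\|\partial_{t'}\phi_{t'}\|$. This is $o(1/s)$, because $\chi\le1$ and $\chi(t)\to0$. Hence $F$ defines an admissible map $f$, and $X=f(Z,W_1)\in\mathcal D$. Finally,
\[
\Pr(X\ge e^t)=\Pr(\log W_1\ge H(t,\xi))=\exp\{-2t+t\Lambda_t(\phi_t)\}\ge e^{-(K+2)t}.
\]
As in Step 1, $\Lambda_t(\phi_t)$ converges steadily, and Lemma~\ref{lem:path} completes the proof.
\end{proof}

\subsection{Complete regular variation and the survival copula}

We begin with a criterion that does not involve $W_L$, followed by examples.

\begin{Proposition}\label{prop:uto}
If $Z$ has uniform tail orders $\kappa$, then $Z\in\URV$ and $\kappa$ is a rate function. Moreover, there is $r>0$ such that
\begin{equation}\label{eq:P}\tag{P}
S(x+r\one)\le\tfrac12S(x)\quad\text{for }x\ge0,\qquad S(t\one)\ge e^{-rt}\quad\text{for }t\ge1.
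\end{equation}
\end{Proposition}

\begin{proof}
For $\phi\in\Phi_K$ and every $v$ we have $\E e^{t\phi(\xi/t)}\ge e^{t\phi(v)}S(tv)$. For an upper bound, split $[0,Rt]^d$ into $O(t^d)$ unit cubes. The cube with lower corner $x$ contributes at most $e^Ke^{t\phi(x/t)}S(x)$, and the complement of $[0,Rt]^d$ is negligible. So $\Lambda_t(\phi)\to\sup(\phi-\kappa)$. By equicontinuity in $v$, the convergence is uniform on the corner functions $\phi_{L,v}$, $v\in[0,1]^d$. It is steady there by Proposition~\ref{prop:simple}.

The second part of \eqref{eq:P} is immediate. For the first, the moment assumption gives $\kappa(v)\ge\delta|v|$. If $x=tv$ with $|v|=1$ and $t\ge t_0$, where $t_0$ is large, then $S(x+\one)\le S((t+1)v)\le e^{-\delta/2}S(x)$, and this can be iterated. If $|x|\le t_0$, then $S(x+r\one)/S(x)\le S(r\one)/S(t_0\one)$, which tends to zero as $r\to\infty$.
\end{proof}

\begin{Example}\label{ex:models}
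In (a)--(c) the margins are standard Pareto. Other margins follow by (O2).
\begin{enumerate}[(a)]
\item If $\widehat C$ is an extreme value copula in any dimension, then $\log S$ is homogeneous and \eqref{eq:copula} is an identity. This includes the \emph{Marshall--Olkin copula}.
\item The \emph{Morgenstern copula} with parameter in $(-1,1]$ has uniform tail orders $v_1+v_2$, by Remark~\ref{rem:perturb}.
\item The \emph{Gaussian copula} with non-singular correlation matrix $\Sigma$ gives a member of $\CRV$ in every dimension. Let $e^{-q}$ be the standard normal survival function. Then, with a constant $c$,
\[
e^{t\Lambda_t(\phi)}=c\,t^{d/2}\int e^{ta_t(y)}\,dy,\qquad a_t(y)=\phi\bigl(q(\sqrt t\,y)/t\bigr)-\tfrac12y^\top\Sigma^{-1}y.
\]
By Mills' ratio, $q(x)-x_+^2/2$ and $xq'(x)/2-q(x)$ are $O(\log(2+|x|))$. So $a_t$ converges steadily on balls, uniformly in $\phi\in\Phi_K$, to $a(y)=\phi(y_+^2/2)-y^\top\Sigma^{-1}y/2$. These limits have a common Lipschitz constant on each ball, and the complement of a large ball is negligible. Hence the probability measure on that ball with density proportional to $e^{ta_t}$ concentrates on $\{a>\max a-\eps\}$, uniformly in $\phi$. Integrating $e^{(t+h)a_{t+h}-ta_t}=e^{ha+o(1)}$ against it gives $(t+h)\Lambda_{t+h}(\phi)-t\Lambda_t(\phi)\to h\max a$ uniformly. A rate function is $I(u)=\inf\{y^\top\Sigma^{-1}y/2:y_+^2/2=u\}$.
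\item A vector with all moments is in $\CRV$. Indeed, $b_t(x)=t\phi(x/t)-t\phi(0)$ satisfies $0\le b_t\le K|x|$ and $|b_{t+h}-b_t|\le2K|x|/t$. So $\log\E e^{b_t(\xi)}$ has increments $O(1/t)$, uniformly on $\Phi_K$. Multiplying by an independent regularly varying scalar gives tail dependent members of $\CRV$.
\end{enumerate}
\end{Example}

Complete regular variation involves all increasing Lipschitz functions, while the survival function involves only orthants. For stochastic orders, the corresponding two notions already differ in dimension two \cite{MS}. Here they first differ in dimension three.

\begin{Theorem}\label{thm:dim}\mbox{}
\begin{enumerate}[(a)]
\item For $d\le2$ the classes $\URV$ and $\CRV$ coincide.
\item For every $d\ge3$ there is a vector $Z'$ with uniform tail orders such that $\min(e^2Z'_1\cdots Z'_{d-1},Z'_d)$ has no tail index. In particular, $Z'\in\URV\setminus\CRV$.
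\end{enumerate}
\end{Theorem}

The next result measures the loss in each dimension. Its first part assumes no regular variation. A set is \emph{increasing} if its indicator is increasing.

\begin{Theorem}\label{thm:compare}
Let $d\ge2$, and let $S,S'$ be the survival functions of $\log Z$ and $\log Z'$.
\begin{enumerate}[(a)]
\item Suppose that $S$ satisfies \eqref{eq:P} and that $S'(x)/S(x)=1+o(|x|^{2-d})$ as $|x|\to\infty$ in $[0,\infty)^d$. Then for every $c>1$,
\begin{equation}\label{eq:compare}
(1-o(1))\Pr(Z/c\in A)\le\Pr(Z'\in A)\le(1+o(1))\Pr(cZ\in A),
\end{equation}
uniformly over non-empty increasing Borel sets $A\subset(0,\infty)^d$ as $\inf_{z\in A}|z|\to\infty$.
\item Part (a) becomes false if $o(|x|^{2-d})$ is replaced by $O(|x|^{2-d})$, even when $Z$ has uniform tail orders and all $(d-1)$-dimensional margins of $Z$ and $Z'$ agree.
\end{enumerate}
\end{Theorem}

Both positive statements rest on the following bound for the cancellation in \eqref{eq:mobius}. An increasing subset of $\G$ can have of order $N^{d-1}$ corners. Decay along the diagonal saves one power of $N$.

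\begin{Lemma}\label{lem:corners}
Let $d\ge2$, and suppose that $S(x+r\one)\le S(x)/2$ for all $x\ge0$. Put $m=\lceil r/\eta\rceil$. Then every increasing $g:\G\to[0,1]$ satisfies
\[
\V(g)\le2^{d+1}d^2m\,(N+1)^{d-2}\,\E g([\xi]).
\]
\end{Lemma}

\begin{proof}
By decomposing $g$ into level sets, we may assume that it is the indicator of an increasing set $B\subset\G$. We first bound the sum of $|\Delta g|$ over a slice $\{k:k_i=a\}$. On this slice $\Delta g=\Delta'g_a-\Delta'g_{a-1}$, where $g_a$ is the section of $g$ at height $a$ and $\Delta'$ acts on the other $d-1$ coordinates. If $\Delta'g_a(k')\ne0$, then $g_a(k')=1$ and $g_a(k'-\one)=0$. There is at most one such point on each line parallel to $\one$. At most $(d-1)(N+1)^{d-2}$ such lines meet $\{0,\dots,N\}^{d-1}$, and $|\Delta'g_a|\le2^{d-1}$. Therefore
\begin{equation}\label{eq:slice}
\sum_{k\in\G:\,k_i=a}|\Delta g(k)|\le2^d(d-1)(N+1)^{d-2}.
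\end{equation}
Now let $n=\lfloor\xi/\eta\rfloor$. By assumption,
\[
S(\eta k)\le2\{S(\eta k)-S(\eta k+\eta m\one)\}=2\Pr\bigl(k\le n,\ \min_i(n_i-k_i)<m\bigr).
\]
Hence
\[
\V(g)\le2\,\E\sum_{k\in\G}|\Delta g(k)|\,1\{k\le n,\ \min_i(n_i-k_i)<m\}.
\]
For given $n$, the indices in this sum lie in at most $dm$ slices. Since $\Delta g$ is supported in $B$, the sum vanishes unless $[\xi]\in B$. The claim follows from \eqref{eq:slice}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}(a)]
The case $d=1$ is in Theorem~\ref{thm:closure}. Let $d=2$ and $Z\in\URV$. The proof of Proposition~\ref{prop:simple} used simplicity only to bound $\V(g)/\E g([\xi])$ for the vectors $W_LZ$, with $L$ and $\eta$ fixed. These vectors satisfy \eqref{eq:P}, so Lemma~\ref{lem:corners} provides such a bound for every increasing $g$, independently of $N$. The conclusion of the proposition thus holds on all of $\Phi_K$. Together with Lemma~\ref{lem:rate}, this gives $Z\in\CRV$.
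\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}(a)]
We may assume that $\eta=\log c\le1$. Put $\xi'=\log Z'$, $B=\log A$ and $t=\log\inf_{z\in A}|z|$. Since $(t+1)\one\in B$, both outer probabilities in \eqref{eq:compare} are at least $S((t+2)\one)\ge e^{-r(t+2)}$. Choose $R$ so large that $\Pr(|\xi|>Rt)$ and $\Pr(|\xi'|>Rt)$ are $o(e^{-rt})$, and let $N=\lceil Rt/\eta\rceil$. Define
\[
g_-(k)=1\{\eta k\in B\},\qquad g_+(k)=1\{\eta(k+\one)\in B\}.
\]
Both $\Delta g_-$ and $\Delta g_+$ vanish where $|\eta k|<t-1$. By \eqref{eq:mobius} and Lemma~\ref{lem:corners},
\[
|\E g_\pm([\xi'])-\E g_\pm([\xi])|\le o(t^{2-d})\,\V(g_\pm)=o(1)\,\E g_\pm([\xi]).
\]
For $x\in[0,Rt]^d$ we have
\[
1\{x-\eta\one\in B\}\le g_-([x])\le1\{x\in B\}\le g_+([x])\le1\{x+\eta\one\in B\}.
\]
Apply the two inner inequalities to $\xi'$ and the two outer ones to $\xi$. This gives \eqref{eq:compare}.
\end{proof}

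\begin{proof}[Proof of Theorems~\ref{thm:dim}(b) and~\ref{thm:compare}(b)]
We place many small perturbations along the edge of an increasing set. Each orthant sees at most one of them, while the set sees them all.

\textbf{Step 1: the vector $Z$.} Let $d\ge2$. Let $E_1,\dots,E_{d-1}$ be standard exponential and $D$ uniform on $[0,d+2]$, all independent. Put $\Gamma=E_1+\dots+E_{d-1}$ and $\sigma(x)=x_1+\dots+x_{d-1}$. Let the law of $\xi$ be the equal mixture of the laws of $\Gamma\one$ and $(E_1,\dots,E_{d-1},\Gamma+D)$. By lack of memory,
\[
S(x)=\tfrac12\Pr(\Gamma\ge|x|)+\tfrac12e^{-\sigma(x)}\Pr\bigl(\Gamma+D\ge(x_d-\sigma(x))_+\bigr).
\]
The tails of $\Gamma$ and $\Gamma+D$ at $t$ are asymptotic to multiples of $t^{d-2}e^{-t}$. So $Z$ has uniform tail orders, by Lemma~\ref{lem:steady}(b) and (c). The second component contributes the density $e^{-\sigma(x)}/(2d+4)$ on the slab $\{x\ge0:0\le x_d-\sigma(x)\le d+2\}$.

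Let $F(x)=\min(\sigma(x)+2,x_d)$, which corresponds to the admissible map $f(z)=\min(e^2z_1\cdots z_{d-1},z_d)$. On the two components, $F(\xi)$ equals $\Gamma$ and $\Gamma+\min(2,D)$. Hence, for some $c_0>0$,
\begin{equation}\label{eq:base}
\Pr(F(\xi)\ge t)\sim c_0\,t^{d-2}e^{-t}.
\end{equation}

\textbf{Step 2: the vector $Z'$.} For $j\in\{2d,4d,6d,\dots\}$ let $B_j$ be the set of vectors $k$ of positive integers with $\sigma(k)=j$ and $k_d=j+2$. It has $\binom{j-1}{d-2}$ elements. Let $\rho_k$ be the uniform law on the cube $k+[0,1/(2d)]^d$, and define the signed measure
\[
\mu_j=\eps e^{-j}\sum_{k\in B_j}\ \sum_{\omega\in\{0,1\}^d}(-1)^{\omega_1+\dots+\omega_d}\rho_{k-\omega}.
\]
It has total mass zero, and its density is at most $\eps(4d)^de^{-j}$ in absolute value. Its support lies in the slab and satisfies $\sigma(x)\le j+1/2$ and $j+1\le x_d\le j+3$. In particular, the supports for different $j$ are disjoint. So for small $\eps>0$, adding $\sum_j\mu_j$ to the law of $\xi$ gives a probability law. Let $\xi'=\log Z'$ have this law.

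The survival function of $\mu_j$ is
\[
\eps e^{-j}\int\sum_{k\in B_j}1\{k-\one<x-y\le k\}\,\rho_0(dy).
\]
The cubes $(k-\one,k]$ are disjoint, so this function lies in $[0,\eps e^{-j}]$. It vanishes if some $x_i=0$, so all $(d-1)$-dimensional margins are unchanged. It also vanishes unless $j+1\le|x|\le j+3$. Since $S(x)\ge\frac12\Pr(\Gamma\ge|x|)$, we obtain
\[
S'(x)/S(x)=1+O(|x|^{2-d}).
\]
Both $S$ and $S'$ are continuous. For $d\ge3$, Remark~\ref{rem:perturb} therefore shows that $Z'$ has uniform tail orders.

\textbf{Step 3: the tail of $f(Z')$.} Let $k\in B_j$. On the support of $\rho_{k-\omega}$ we have $F\ge j+2$ if $\omega=0$, and $F<j+2$ otherwise. On the whole support of $\mu_j$ we have $j+3-d\le F<j+3$. As each $\mu_i$ has total mass zero,
\[
\sum_i\mu_i(F\ge j+2)=\eps e^{-j}\binom{j-1}{d-2},\qquad \sum_i\mu_i(F\ge j+3)=0.
\]
Put $Q(t)=\Pr(F(\xi')\ge t)/\Pr(F(\xi)\ge t)$. By \eqref{eq:base}, there is $c_1>0$ with
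\[
Q(j+2)\to1+c_1,\qquad Q(j+3)=1.
\]
If $f(Z')$ had a tail index, the second relation would force it to be $1$. Then $Q(t+1)/Q(t)\to1$, which contradicts the first relation. This proves Theorem~\ref{thm:dim}(b).

Finally, let $A_j=\{z:f(z)\ge e^{j+2}\}$. Since $f(cz)\le c^df(z)$, relation \eqref{eq:base} gives $\Pr(cZ\in A_j)\le(c^d+o(1))\Pr(Z\in A_j)$. So the upper bound in \eqref{eq:compare} fails when $c^d<1+c_1$.
\end{proof}

For bivariate vectors, the logarithmic estimates of large deviation theory now become regular variation, with no condition on the boundary of the set.

\begin{Corollary}
Let $Z$ be bivariate with uniform tail orders $\kappa$. Let $B\subset[a,\infty)^2$, with $a>0$, be a non-empty increasing Borel set. Then $s\mapsto\Pr(\log Z\in(\log s)B)$ is regularly varying with index $-\inf_B\kappa$.
\end{Corollary}

\begin{proof}
Put $F(x)=\sup\{t>0:x\in tB\}$, with $\sup\emptyset=0$. This function is increasing and homogeneous, and $\{F>t\}\subset tB\subset\{F\ge t\}$. If $x\in tB$ and $0<r<ta$, then $x-r\one\ge(1-r/(ta))x\in(t-r/a)B$. So $F$ is $(1/a)$-Lipschitz and defines an admissible map. Apply Proposition~\ref{prop:uto} and Theorems~\ref{thm:dim}(a) and~\ref{thm:closure}.
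\end{proof}

\section{Asymptotic behavior of risk measures}\label{sec:risk}

Because the classes are closed, a single theorem covers all the models of Section~\ref{sec:models}. A marginal moment takes the place of the joint integrability conditions in \cite{DF,DFrisk}.

\begin{Theorem}\label{thm:risk}
Let $Z\in\URV$ have rate function $I$. Let $(X,Y)=(f_1(Z),f_2(Z))$ be obtained by (O1) and (O2); if $Z\in\CRV$, operation (O5) is also allowed. Suppose that the tail index of $X$ exceeds $1$ and that the tail index $\beta$ of $Y$ is finite.
\begin{enumerate}[(a)]
\item The function $s\mapsto\MES(1/s)$ belongs to $\RV_{1-\beta_1/\beta}$, where
\[
\beta_1=\inf\{I(u)-f_1^\circ(u):f_2^\circ(u)\ge1\}.
\]
\item If $\min(X,Y)$ has a finite tail index, then $s\mapsto\MME(1/s)$ belongs to $\RV_{1-\beta_2/\beta}$, where
\[
\beta_2=\inf\{I(u)-f_1^\circ(u):f_1^\circ(u)\ge1,\ f_2^\circ(u)\ge1\}.
\]
\end{enumerate}
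\end{Theorem}

\begin{proof}
By Theorems~\ref{thm:closure} and~\ref{thm:dim}(a), we may assume that $Z=(X,Y)\in\CRV$. Choose $\delta>0$ with $\E X^{1+\delta}<\infty$, and let $P^*$ be the probability measure with density $X/\E X$. By H\"older's inequality, the standing moment assumption holds under $P^*$.

For $\phi\in\Phi_K$ and $R\ge1$, the function $\psi(u)=\phi(u)+\min(u_1,R)-R$ lies in $\Phi_{K+R}$, and
\[
0\le\E\{Xe^{t\phi(\xi/t)}\}-e^{Rt}\,\E e^{t\psi(\xi/t)}\le\E\{X;X>e^{Rt}\}\le e^{-\delta Rt}\,\E X^{1+\delta}.
\]
Both terms of the difference are at least $e^{-Kt}$. For $\delta R>K$ it follows that, under $P^*$, $\Lambda_t(\phi)$ converges steadily on $\Phi_K$ to $\sup_u\{\phi(u)+\min(u_1,R)-I(u)\}$. This limit cannot depend on $R$. Hence $Z\in\CRV$ under $P^*$, with rate function $I(u)-u_1$.

(a) By Theorem~\ref{thm:closure}, $Y$ has tail index $\beta_1\le\beta$ under $P^*$. So
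\[
\E\{X\mid Y>y\}=\E X\,\frac{P^*(Y>y)}{\Pr(Y>y)}\in\RV_{\beta-\beta_1}.
\]
Substitute $y=\VaR_{1-1/s}(Y)$, which is in $\RV_{1/\beta}$ as a function of $s$.

(b) The assumption implies $\beta_2<\infty$. For $y\ge1$,
\[
\E\{(X-y)_+;Y>y\}=\E X\int_0^1H_a(y)\,da,\qquad H_a(y)=P^*(aX>y,\ Y>y).
\]
For $0<a\le1$, $H_a$ is the tail of $\min(\max(1,aX),Y)$ under $P^*$. So $H_a\in\RV_{-\beta_2}$ by Theorem~\ref{thm:closure}. As $H_a$ increases in $a$, the sum $n^{-1}\sum_{k=1}^nH_{k/n}(y)$ exceeds the integral by at most $H_1(y)/n$. The integral is at least $H_1(2y)/2$. Thus, for large $y$, it is approximated with relative error $O(1/n)$ by functions in $\RV_{-\beta_2}$, and it belongs to $\RV_{-\beta_2}$ itself. Conclude as in (a).
\end{proof}

\subsection{MES and MME for additive models}

\begin{Corollary}
Let $Z=Y+V$, where $Y,V\in\URV$ are independent and of any common dimension. Suppose that $Z_1$ has tail index above $1$. Then each of $\MES^+(1/s)$, $\MES^{\min}(1/s)$ and $\MES^{\max}(1/s)$ is regularly varying in $s$, provided that its conditioning variable has a finite tail index. The index is given by Theorem~\ref{thm:risk}(a) with $f_1^\circ(u)=u_1$,
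\[
I(u)=\inf\{I_Y(a)+I_V(b):\max(a,b)=u\},
\]
and $f_2^\circ(u)=\max_iu_i$, $\min_iu_i$ and $\max_iu_i$, respectively.
\end{Corollary}

\begin{proof}
Combine Theorems~\ref{thm:closure} and~\ref{thm:risk}.
\end{proof}

Both summands may have dependent and asymptotically independent coordinates. For instance, one may have a Gaussian copula and the other a Marshall--Olkin survival copula. The results of \cite[Section 4.1]{DF} require independent coordinates in $Y$ and tail dependence in $V$. In return they identify limiting constants, and they do not require $V\in\URV$.

\begin{Example}
Let $Z=(Y_1+V_0,Y_2+V_0)$, where $Y_1,Y_2,V_0$ are independent with finite tail indices $\alpha>1$, $\alpha^*$ and $\alpha_0>1$. For the loss $Z_1$ and the conditioning variable $Z_2$,
\[
\beta=\min(\alpha^*,\alpha_0),\qquad\beta_1=\min(\alpha^*,\alpha_0-1),\qquad\beta_2=\min(\alpha+\alpha^*,\alpha_0)-1.
\]
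For $\alpha^*\le\alpha_0<1+\alpha^*$ the index of the MES is $(1+\alpha^*-\alpha_0)/\alpha^*$, in agreement with \cite{DF}. Regular variation persists outside this range, including at the ties $\alpha_0=1+\alpha^*$ and $\alpha_0=\alpha+\alpha^*$.
\end{Example}

\subsection{MES and MME for copula models}

\begin{Corollary}\label{cor:copula}
Let $(P_1,P_2)$ have standard Pareto margins and a survival copula satisfying \eqref{eq:copula}. Let $X=U_1(P_1)$ and $Y=U_2(P_2)$, with $U_i\in\RV_{1/\alpha_i}$ as in (O2) and $\alpha_1>1$. Then $\MES(1/s)$ and $\MME(1/s)$ are regularly varying in $s$, with respective indices
\[
\sup_{a\ge0}\{1+a/\alpha_1-\kappa(a,1)\}\qquad\text{and}\qquad\sup_{a\ge\alpha_1/\alpha_2}\{1+a/\alpha_1-\kappa(a,1)\}.
\]
\end{Corollary}

\begin{proof}
By Proposition~\ref{prop:uto} and Theorem~\ref{thm:closure}, $(X,Y)\in\URV$ with the finite rate function $\kappa(\alpha_1u_1,\alpha_2u_2)$. Apply Theorem~\ref{thm:risk} with $\beta=\alpha_2$. As $\kappa$ is increasing, we may take $u_2=1$ in both infima. Then substitute $a=\alpha_1u_1/\alpha_2$.
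\end{proof}

\begin{Remark}
The index found in \cite[Section 4.2]{DF} for an upper tail order pair $(\kappa,\tau)$ is the value of the expression in braces at $a=1/\tau$. Corollary~\ref{cor:copula} shows how $\tau$ is selected: it must maximize that expression.
\end{Remark}

\section{Conclusion}\label{sec:concl}

For vectors in $[1,\infty)^d$, uniform regular variation is necessary and sufficient for all scalar risks built from the vector and independent Pareto variables by (O1)--(O4) to have a tail index. Complete regular variation plays the same role when all admissible maps are allowed. In two dimensions the survival function decides both properties. In higher dimensions its first-order asymptotics no longer control products of dependent risks, and the worst-case loss is a factor $(\log s)^{d-2}$.

The results concern regular variation and its index. Limit measures can fail to exist, as Remark~\ref{rem:nolimit} shows, so finding them requires further assumptions. Products of variables that approach zero, and integrable losses with tail index exactly one, are not covered here.

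\end{document}
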